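# Sample-Efficiency in Reinforcement Learning with an Expert: The Need for One Query per Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many expert queries a reinforcement learning algorithm needs in order to be sample-efficient, when the only known structure is that the expert's value function is linear in $d$ features. Amortila et al. (2022) showed that $\tilde O(d)$ expert queries suffice and that $\tilde\Omega(\sqrt d)$ are necessary, and left the gap open. We show that the threshold is $d$, including the leading constant. Every algorithm with polynomially many samples needs $d-O(1)$ expert queries, while $(1+\eta)d$ suffice for every fixed $\eta>0$. Below the threshold, each missing expert query multiplies the sample complexity by a factor polynomial in the number of actions. Even when the expert is optimal, an algorithm needs either $\Omega(d)$ expert queries or $e^{\Omega(d)}$ samples. The lower bounds take the subspace projections that Johnson et al. (2024) used to study multi-batch learning and turn the choice of subspace into the learner's action.

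## 1 Introduction

A Reinforcement Learning (RL) agent can learn by trying actions in its environment or by asking an expert what to do. The costs are very different. A simulator can be run millions of times, whereas a physician or a human driver can answer only a few questions. It is therefore natural to count environment queries $n$ and expert queries $E$ separately. We call a learner **sample-efficient** if $n$ is polynomial in the parameters of the problem, and we ask how small $E$ can be for such a learner.

**Linear Value Functions:** We consider Markov Decision Processes (MDPs) with horizon $H$, $A$ actions and an arbitrarily large state space. The only assumption is that the expert's value function is linear in a $d$-dimensional feature vector of the state. The goal is a policy that performs nearly as well as the expert.

**With and Without an Expert:** Without expert queries this problem is intractable, even if the expert is optimal and there are few actions (Weisz et al., 2022). Amortila et al. (2022) found that a little help removes the barrier. Their algorithm, Delphi, is sample-efficient with $\tilde O(d)$ expert queries. They also proved that sample-efficiency requires $\tilde\Omega(\sqrt d)$ expert queries. This leaves the following questions:

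*Does sample-efficiency require about $\sqrt d$ expert queries, or about $d$? How many samples does it cost to make fewer?*

We show that the answer to the first question is $d$. For the second, we determine the exponent of the sample complexity up to a constant factor.

**Learning Process:** Our lower bounds hold under conditions that favour the learner:

- The transitions are deterministic, and the learner knows them and all the features in advance.
- The environment and the expert can be queried at any state, in any adaptive order.
- The learner may be randomized and has unlimited computation.

Our upper bound needs only the resets used by Delphi, and allows unknown stochastic transitions.

**Contributions:** We show that

- a learner with $E<d$ expert queries needs $n\ge\frac1{16}(A/2d^2)^{d-1-E}$ samples, so sample-efficiency requires $E\ge d-O(1)$;
- for every fixed $\eta>0$, there is a sample-efficient learner with $E\le(1+\eta)d$, and each expert query removed from it costs a factor $A$ in samples;
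- when the expert is optimal, every learner needs $E=\Omega(d)$ or $n=e^{\Omega(d)}$.

The main tool comes from Johnson et al. (2024). Projecting a feature vector onto a subspace that contains the unknown parameter preserves its value, and shortens the vector if it is far from the subspace. We offer the learner several such projections and let only the expert know which ones preserve the value.

## 2 Preliminaries

An MDP has a set of states $\mathcal S$ divided into stages $1,\dots,H$, a starting state $\bar s$ in stage 1, and $A$ actions. Playing $a$ in $s$ gives a random reward in $[-1,1]$ with mean $r(s,a)$, and a next state $s'\sim p(\cdot|s,a)$. The next state lies in the following stage or is the terminal state $\bot$. After stage $H$ it is always $\bot$. The value $V^\pi(s)$ of a policy $\pi$ is its expected total reward from $s$, with $V^\pi(\bot)=0$. The optimal value function is $V^\star$.

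We write $\mathcal B$ for the Euclidean unit ball of $\mathbb R^d$, $\|\cdot\|$ for the Euclidean and operator norms, $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The orthogonal projection onto a subspace $U$ is $\mathrm{proj}_U$. Following Johnson et al. (2024), the *$\gamma$-sector* of $U$ is the set of $x\in\mathcal B$ with $\|\mathrm{proj}_U(x)\|>\gamma\|x\|$.

## 3 Problem Setting

The problem is that of Amortila et al. (2022).

### 3.1 Competing with an Expert

A problem consists of:

1. **An instance:** an MDP, a deterministic expert policy $\pi^\circ$ with value function $V^\circ$, and a feature map $\phi:\mathcal S\to\mathcal B$, extended by $\phi(\bot)=0$. The instance is an unknown member of a known class.
2. **An interaction procedure**, described in Section 3.2.
3. **An objective:** to output a policy $\hat\pi$ whose value is nearly that of the expert.

**Definition 3.1.** A learner is $(\varepsilon,\delta)$-sound on a class if, on each instance of the class, $V^{\hat\pi}(\bar s)\ge V^\circ(\bar s)-\varepsilon$ with probability at least $1-\delta$.

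### 3.2 Expert-Assisted Learning Model

**Definition 3.2 (Queries).** An *environment query* $(s,a)$ returns a fresh draw of the reward and the next state, together with the features of that state. An *expert query* $s$ returns $\pi^\circ(s)$.

The learner is given $\bar s$ and $\phi(\bar s)$. We consider two forms of access.

**1. Reset Access:** The learner runs episodes from $\bar s$ and makes queries at its current state. After a step, it may return to the state it has just left.

**2. Generative Access:** The learner may make either kind of query at any state.

State features do not by themselves rank actions. As in Delphi, the output policy may therefore make environment queries before choosing each action. It may not consult the expert. The budget $n$ bounds the environment queries made during learning and during one episode of $\hat\pi$, including the steps of that episode. The budget $E$ bounds the expert queries. Both must hold on every run.

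**Remark 3.3.** The reward range is not important. Pad each episode to $H$ steps and replace each reward $r$ by $(1+r)/2$. Rewards then lie in $[0,1]$ and differences in value are halved. Linearity is preserved by adding one feature for the remaining time, with a coefficient of order $H$.

## 4 Main Results

We work under one of two assumptions.

**Assumption 4.1 ($V^\circ$-Realizability).** For a known $B\ge1$, there is $\theta^\circ\in\mathbb R^d$ with $\|\theta^\circ\|\le B$ and $V^\circ(s)=\phi(s)^T\theta^\circ$ for all $s$.

**Assumption 4.2 ($V^\star$-Realizability).** Assumption 4.1 holds and $V^\circ=V^\star$.

**Definition 4.3.** A learner is sample-efficient if $n$ is polynomial in $d,H,A,B,1/\varepsilon$ and $\log(1/\delta)$.

### 4.1 General Experts

The lower bound is proved in Appendices A and B.

**Theorem 4.4.** *Let $d\ge2$ and $A\ge2d^2$. There is a class with $A$ actions and horizon $H=O(A^2\log A)$, satisfying Assumption 4.1 with $B=1$, on which every $(1/4,1/2)$-sound learner with generative access and $E\le d-1$ requires*
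$$n\ \ge\ \frac1{16}\Big(\frac{A}{2d^2}\Big)^{d-1-E}.$$

The upper bound is proved in Appendix C.

**Theorem 4.5.** *There is an absolute constant $C$ such that the following holds. For all $\varepsilon,\delta,\eta\in(0,1]$ and every integer $E\ge0$, there is a learner with reset access that is $(\varepsilon,\delta)$-sound under Assumption 4.1, makes at most $E$ expert queries, and has*
$$n\ \le\ A^{1+(\lfloor(1+\eta)d\rfloor-E)_+}\Big(\frac{2dBH}{\varepsilon}\Big)^{C/\eta}\log^2\frac{2A}{\delta}.$$

**Corollary 4.6.** *Under Assumption 4.1, every sample-efficient $(1/4,1/2)$-sound learner needs $d-O(1)$ expert queries in the worst case, where the constant depends only on its polynomial budget. For every fixed $\eta>0$, some sample-efficient learner needs at most $(1+\eta)d$.*

*Proof.* Theorem 4.4 with $A=2d^3$ gives $E\ge d-1-\log(16n)/\log d$. All parameters of that class are polynomial in $d$, so $\log n=O(\log d)$. For the second claim, we may assume $\eta\le1$ and take $E=\lfloor(1+\eta)d\rfloor$ in Theorem 4.5. ∎

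### 4.2 Optimal Experts

An optimal expert could make the problem easier, since every action then gives a linear inequality on $\theta^\circ$ without any expert query. The next result, proved in Appendix D, shows that this saves at most a constant factor.

**Theorem 4.7.** *There is an absolute constant $c_0>0$ such that the following holds for all large $d$. There is a class with at most $d$ actions and horizon $H=O(d^2\log d)$, satisfying Assumption 4.2 with $B=1$, on which every $(1/4,1/2)$-sound learner with generative access has $E>c_0d$ or $n\ge e^{c_0d}$.*

### 4.3 Discussion

Corollary 4.6 improves both bounds of Amortila et al. (2022). It raises the lower bound from $\tilde\Omega(\sqrt d)$ to $d-O(1)$. It also removes the logarithmic factor from the upper bound, at the price of a larger polynomial in $n$.

The theorems also describe what happens below the threshold. Take $A=2d^3$, the horizon of Theorem 4.4, $B=1$ and $(\varepsilon,\delta)=(1/4,1/2)$. Theorem 4.4 and Theorem 4.5 with $\eta=d^{-1/2}$ show that, for large $d$, the optimal sample complexity satisfies
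$$\log n=\Theta\big((d-E)\log d\big)\qquad\text{for all }0\le E\le d-\sqrt d.$$

Theorem 4.7 has a consequence for RL without an expert. Its construction works for every larger horizon, and features can be padded with zeros. Setting $E=0$ shows that planning with linear $V^\star$ and at most $d$ actions requires $\exp(\Omega(\min\{d,\sqrt{H/\log H}\}))$ samples. The best earlier bound we know of is $\exp(\Omega(\min\{d^{1/4},\sqrt H\}))$ (Weisz et al., 2022). Our exponent is weaker by $\sqrt{\log H}$ in the horizon. In the dimension it is optimal up to a logarithm, by Theorem 4.5.

### 4.4 Related Works

**RL with an expert.** The closest work is Amortila et al. (2022). Besides the bounds above, they prove an $\tilde\Omega(d)$ lower bound when only the expert's *policy* is linear, which does not apply under Assumption 4.1. Our algorithm is a modification of Delphi, and its optimistic choice of parameter and its test by rollouts are theirs. We estimate constraints far more precisely than the threshold at which they count as violated, and we branch over the expert's possible answers once the budget is spent. Interactive imitation learning was developed by Ross et al. (2011). Viano et al. (2026) study it under realizability of the expert's action-values, which is a different assumption.

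**Linear optimal values.** Weisz et al. (2021a) proved an exponential lower bound for linear $Q^\star$ with exponentially many actions. From them we take the device of shrinking values until reward noise hides them. Weisz et al. (2022) reduced the number of actions by letting the learner edit a guess of a hidden string one coordinate at a time. Our actions also concern single coordinates of a hidden string. Their values are polynomials in that string, so the feature dimension is a power of its length. Ours use one feature per coordinate. TensorPlan (Weisz et al., 2021b) needs no expert when $A$ is constant, so the number of actions in our lower bounds must grow.

**Erasing information by projection.** Zanette (2021) used projections onto a line to prove lower bounds for offline RL. Johnson et al. (2024) projected onto nested subspaces to bound the number of batches. Neither work involves expert queries.

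## 5 Proof Sketch

Let a state be a vector $x\in\mathcal B$ with value $x^Tw$, where $w$ is hidden. Suppose a subspace $U$ contains $w$ and its $\gamma$-sector does not contain $x$. Then
$$\mathrm{proj}_U(x)^Tw=x^Tw\qquad\text{and}\qquad\|\mathrm{proj}_U(x)\|\le\gamma\|x\|.$$

In each state we offer a menu of hyperplanes whose sectors avoid $x$. An action projects $x$ onto one of them. Every action shortens the state, so the rewards at the last stage carry almost no information. The expert picks a hyperplane that contains $w$, and so its value does not change. If no hyperplane on the menu contains $w$, we call the state *exposed* and let the agent collect $x^Tw$ there. To compete with the expert, the learner must find an exposed state.

We take $w$ proportional to $(1,z_1,\dots,z_{d-1})$, with each $z_j$ on a grid of $q$ points. Each hyperplane expresses a claim "$z_j=b$". For each $j$, a state can be close to at most one of these hyperplanes, or else there is a coordinate for which it is far from all of them. An exposed state is therefore a correct guess of the whole of $z$.

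An expert query reveals one hyperplane through $w$. Successive answers confine $w$ to nested subspaces that lose about one dimension each. After $E$ answers, roughly $d-1-E$ coordinates must still be found by guessing.

**Making the expert optimal** requires that false claims never increase the value. We let $w$ be a vertex of a polytope, let each claim name a facet, and charge a known cost for each projection. A cube does not work, because a state such as $x=e_1$ can be shortened only by claims about one coordinate. We tilt the facets of the cube by a small random matrix. Every state can then be shortened by claims about $\Omega(d)$ different coordinates.

**Comparison to Johnson et al. (2024):** Their construction maps $x$ to $\gamma^{-1}\mathrm{proj}_U(x)$, and the discount cancels the factor $\gamma^{-1}$. We drop both. In their MDPs the environment chooses $U$ and the feedback reveals it, so polynomially many adaptive queries solve the problem. In ours the dynamics do not depend on $w$ at all. This changes the geometric task. They need one subspace that is far from many queries. We need a short list of subspaces, all far from one state, whose union contains almost every candidate for $w$.

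## 6 Conclusion

When only the expert's value function is linear, sample-efficient learning requires one expert query per dimension, and slightly more than that is enough. With an optimal expert, the required number is still of order $d$.

Two finer questions remain. We do not know whether exactly $d$ expert queries allow sample-efficient learning, or what the leading constant is for optimal experts.

## A Projection MDPs

Both lower bounds use the construction in this appendix.

### A.1 MDP Class

Fix integers $m\ge k\ge1$ and an alphabet $\Sigma$ of size $q\ge2$. A *claim* is a pair $(j,b)\in[m]\times\Sigma$. It is *true* for $z\in\Sigma^m$ if $z_j=b$. A *menu* is a set of claims of one of two types:

- **Type 1:** $\{(j,b):b\in\Sigma\}$ for a single index $j$.
- **Type 2:** $\{(j,b):j\in J,\ b\ne u_j\}$ for a set $J\subset[m]$ of size $k$ and a guess $u\in\Sigma^J$.

**Definition A.1.** A *projection system* consists of numbers $\beta\ge0$ and $\gamma\in(0,1)$, a non-zero vector $v_{j,b}\in\mathbb R^d$ of norm at least $\beta$ for each claim, a non-empty set $\mathcal Z\subset\Sigma^m$, vectors $w_z\in\mathcal B$ for $z\in\mathcal Z$, a vector $\bar x\in\mathcal B$, and a menu for each $x\in\mathcal B$, such that:

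- **(P1)** $v_{j,z_j}^Tw_z=\beta$ for all $z\in\mathcal Z$ and $j\in[m]$.
- **(P2)** If $(j,b)$ is on the menu of $x$, then $x$ is outside the $\gamma$-sector of $v_{j,b}^\perp$.

Fix a projection system and any horizon $H$ with
$$\gamma^{H-1}\le q^{-k}/10.\tag{1}$$
If $\gamma^2=1-\tau^2$, it is enough that $H\ge1+2\tau^{-2}\log(10q^k)$. All instances share the following components.

- **State-space:** the finite set of pairs $(x,h)$ reachable from $\bar s=(\bar x,1)$.
- **Feature-map:** $\phi(x,h)=x$.
- **Action-space:** for $h<H$, the claims on the menu of $x$ and an action *stop*. For $h=H$, only *stop*. Copies of *stop* bring the number of actions up to $A$.
- **Transition-function:** *stop* leads to $\bot$. A claim with vector $v$ leads to $(x',h+1)$ and gives the deterministic reward $r$, where
$$x'=\mathrm{proj}_{v^\perp}(x)=x-\frac{v^Tx}{\|v\|^2}\,v,\qquad r=\beta\,\frac{v^Tx}{\|v\|^2}.$$

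We have $|r|\le\beta/\|v\|\le1$. By (P2), every state $(x,h)$ satisfies $\|x\|\le\gamma^{h-1}$.

### A.2 Instance of the Class

For $z\in\Sigma^m$, a state $(x,h)$ with $h<H$ is *exposed* if no claim on its menu is true. Equivalently, its menu has type 2 and $z_j=u_j$ for all $j\in J$.

**Expert:** The policy $\pi_z$ stops at exposed states and at stage $H$. Elsewhere it plays the true claim on the menu with the smallest index $j$. It is defined for every $z\in\Sigma^m$.

**Reward for stopping:** There is one instance for each $z\in\mathcal Z$, with expert $\pi_z$. At exposed states and at stage $H$, stopping gives a reward in $\{-1,+1\}$ with mean $x^Tw_z$. At all other states it gives $-1$.

### A.3 Realizability

**Lemma A.2.** *On instance $z$, we have $V^\circ(x,h)=x^Tw_z$ at every state.*

*Proof.* For any $w\in\mathbb R^d$ and any claim with vector $v$,
$$r+x'^Tw=x^Tw+\frac{v^Tx}{\|v\|^2}\,(\beta-v^Tw).\tag{2}$$
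We use backward induction on $h$. Where the expert stops, the statement is the definition of the reward. Elsewhere the expert plays a true claim, and the last term of (2) vanishes for $w=w_z$ by (P1). ∎

### A.4 A Lower Bound for Projection MDPs

The *return* of a trajectory from $\bar s$ to $\bot$ is the sum of its mean rewards. We need one more condition.

- **(P3)** On each instance, every trajectory has return at most $V^\circ(\bar s)+1/2$. Every trajectory that visits no exposed state has return at most $V^\circ(\bar s)-1/2$.

**Lemma A.3.** *Suppose (P3) holds, and let $p=\mathbb P(\mathrm{Bin}(k,1/q)\ge k-E)$. Every $(1/4,1/2)$-sound learner with generative access satisfies*
$$n\ge\frac{|\mathcal Z|}{16\,q^m\,p}.$$

*Proof.* A *run* consists of the learning phase followed by one episode of $\hat\pi$. Let $X$ be the event that some environment query of the run is made at an exposed state. Write $\mathbb P_z$ for the law of the run on instance $z$.

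**Step 1: a sound learner finds an exposed state.** Suppose an episode of $\hat\pi$ visits an exposed state with probability $\sigma$. By (P3), $V^{\hat\pi}(\bar s)\le V^\circ(\bar s)-1/2+\sigma$. Soundness therefore gives $\sigma\ge1/4$ with probability at least $1/2$. The steps of the episode are environment queries, so
$$\mathbb P_z(X)\ge1/8\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

**Step 2: a reference experiment.** For $z\in\Sigma^m$, let $\mathbb Q_z$ be the law of the following modified run. The expert is $\pi_z$. Stopping gives $-1$ at every stage $h<H$, and a fair random sign at stage $H$. The run is cut off before it exceeds either budget. In this experiment, only the expert's answers depend on $z$.

Let $z\in\mathcal Z$. The real and modified responses have the same law except at exposed states and at stage $H$. At stage $H$ their total variation distance is $|x^Tw_z|/2\le\gamma^{H-1}$. Coupling the two runs until the first environment query at an exposed state gives
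$$\mathbb P_z(X)\le\mathbb Q_z(X)+n\gamma^{H-1}\le\mathbb Q_z(X)+np.\tag{4}$$
The second inequality uses (1) and $p\ge q^{-k}$.

**Step 3: each expert query corrects at most one guess.** Draw $z$ uniformly from $\Sigma^m$ in the reference experiment. Fix the random signs and all the randomness of the learner and its output policy. These are independent of $z$. Fix $t\le n$. We show that the $t$-th environment query is made at an exposed state with probability at most $p$.

We simulate the run and *read* a coordinate of $z$ only when it is first needed. Each read comes with a guess. It is a *hit* if the coordinate equals the guess, and a *miss* otherwise. An expert query at stage $H$ needs no reads. Any other expert query is answered by a *scan* of its menu:

- For a menu of type 1, read $z_j$ if it is unread, with a fixed symbol as the guess.
- For a menu of type 2, go through $J$ in increasing order and halt at the first $j$ with $z_j\ne u_j$, if there is one. Each unread coordinate met on the way is read with guess $u_j$.

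The scan determines the expert's answer and contains at most one miss.

Continue until the state of the $t$-th environment query has been chosen, or the run ends. If that state exists and has $h<H$, scan its menu too. Finally, read all remaining coordinates with a fixed symbol as the guess.

At each read, the index and the guess are determined by earlier reads, and the coordinate is still uniform. The $m$ hit indicators are therefore independent Bernoulli variables with mean $1/q$.

Suppose the $t$-th state is exposed. Its scan then has no miss, and by the end of that scan all $k$ coordinates in its set $J$ have been read. Up to that point there have been at most $E$ misses, one for each expert query. Hence at least $k-E$ of the first $k$ reads are hits, an event of probability $p$.

A union bound over $t$ gives $q^{-m}\sum_{z\in\Sigma^m}\mathbb Q_z(X)\le np$. Averaging (3) and (4) over $\mathcal Z$,
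$$\frac18\le\frac{q^m}{|\mathcal Z|}\,np+np\le\frac{2q^m}{|\mathcal Z|}\,np.\qquad∎$$

## B Proof of Theorem 4.4

### B.1 The Projection System

Set $m=k=d-1$ and $q=\lfloor A/d\rfloor\ge A/(2d)$. Index the coordinates of $\mathbb R^d$ by $0,1,\dots,m$. Define
$$\Sigma=\Big\{\frac{i}{q\sqrt m}:i\in[q]\Big\},\qquad v_{j,b}=e_j-b\,e_0,\qquad w_z=\frac{(1,z_1,\dots,z_m)}{\sqrt2},$$
and take $\mathcal Z=\Sigma^m$, $\beta=0$ and $\bar x=e_0$. Then $\|w_z\|\le1$, $\|v_{j,b}\|^2\le2$, and (P1) holds.

We choose the menus so that every claim on the menu of $x$ satisfies
$$|v_{j,b}^Tx|=|x_j-bx_0|\ge\frac{\|x\|}{4q\sqrt m}.\tag{5}$$

**Case 1: $|x_0|>\|x\|/2$.** Use the type 2 menu with $J=[m]$, where $u_j$ is a point of $\Sigma$ nearest to $x_j/x_0$. Every other $b\in\Sigma$ is at distance at least $1/(2q\sqrt m)$ from $x_j/x_0$. Multiplying by $|x_0|$ gives (5).

**Case 2: $|x_0|\le\|x\|/2$.** Some $j\ge1$ has $|x_j|\ge\sqrt3\,\|x\|/(2\sqrt m)$. Use the type 1 menu of the first such $j$. Every $b\in\Sigma$ has $|bx_0|\le\|x\|/(2\sqrt m)$, and (5) follows because $(\sqrt3-1)/2>1/4$.

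By (5), condition (P2) holds with $\gamma^2=1-1/(32q^2m)$. We can therefore satisfy (1) with $H=O(q^2m^2\log q)=O(A^2\log A)$. Each state needs at most $qm+1\le A$ actions. By Lemma A.2, Assumption 4.1 holds with $B=1$.

### B.2 Completing the Proof

The expert's value is $V^\circ(\bar s)=e_0^Tw_z=1/\sqrt2$. Claims give reward zero, so every return is at most $1\le V^\circ(\bar s)+1/2$. A trajectory with no exposed state either stops early, with return $-1$, or stops at stage $H$, with return at most $\gamma^{H-1}\le1/10$. Both are below $V^\circ(\bar s)-1/2$, so (P3) holds.

Let $\ell=d-1-E$. A union bound over sets of $\ell$ trials gives
$$p\le\binom m\ell q^{-\ell}\le\Big(\frac dq\Big)^\ell\le\Big(\frac{2d^2}{A}\Big)^\ell.$$
Lemma A.3 with $|\mathcal Z|=q^m$ proves the theorem. ∎

## C Proof of Theorem 4.5

### C.1 The Learner

Set
$$T=\lfloor(1+\eta)d\rfloor,\qquad\alpha=\frac{\varepsilon}{4H},\qquad\rho=\frac{\varepsilon}{12HB},\qquad\Lambda=\frac{624\,dB^2}{\alpha^2},\qquad\xi=\frac{\alpha}{\sqrt{48\,d\,\Lambda^{1/\eta}}},$$
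$$R=(T+1)A^{(T-E)_+},\qquad L=\Big\lceil\frac1\rho\log\frac{2R}\delta\Big\rceil,$$
$$\zeta=\frac{\min\{\rho,\ \delta/(2RL)\}}{HA},\qquad N=\Big\lceil\frac{8dB^2}{\xi^2}\log\frac{2(d+1)}\zeta\Big\rceil.$$

The Bellman residual of $(s,a)$ is the affine function
$$D_{s,a}(\theta)=r(s,a)+\big(\mathbb E_{s'\sim p(\cdot|s,a)}\phi(s')-\phi(s)\big)^T\theta.$$
Let $\hat D_{s,a}$ be its empirical version from $N$ fresh environment queries. Its gradient has norm at most 2. We call it *accurate* if it is within $\xi$ of $D_{s,a}$ for all $\|\theta\|\le B$.

Accuracy holds if the mean reward and each of the $d$ feature means are estimated to within $\xi/(2B\sqrt d)$. By Hoeffding's inequality and a union bound, each estimate is accurate with probability at least $1-\zeta$, conditionally on the past.

In each state $s$, the policy $\pi_\theta$ forms $\hat D_{s,a}$ for all $a$ and plays an action maximizing $\hat D_{s,a}(\theta)$. A *violation* occurs if this maximum is below $-\alpha$.

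A *cell* of depth $t$ is a list $(f_1,\dots,f_t)$ of affine functions. It *contains* $\theta$ if $\|\theta\|\le B$ and $|f_i(\theta)|\le\xi$ for all $i$. The learner keeps a collection of cells, starting with the cell of depth 0, and repeats the following round.

1. Choose a cell and a parameter $\theta$ in it that maximize $\phi(\bar s)^T\theta$ over the collection. If no cell contains a parameter, output any fixed policy.
2. Run $L$ episodes of $\pi_\theta$, halting at the first violation. If there is none, output $\pi_\theta$.
3. Otherwise, let $s$ be the state of the violation and $t$ the depth of the chosen cell. Remove this cell. If $t<T$, replace it as follows.
   - If $t<E$, query the expert at $s$ and add the cell obtained by appending $\hat D_{s,\pi^\circ(s)}$.
   - If $t\ge E$, add the $A$ cells obtained by appending $\hat D_{s,a}$, one for each action $a$.

Step 3 uses the estimates that produced the violation.

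At most $A^{(t-E)_+}$ cells of depth $t$ are ever created. The learner therefore makes at most $E$ expert queries and runs at most $R$ rounds. Hence $n\le(RL+1)H(AN+1)$. Substituting the parameters gives the bound in the theorem.

### C.2 Bounding the Depth

The next lemma is the usual determinant argument (see, for example, Abbasi-Yadkori et al., 2011). The large ratio $\alpha/\xi$ is what removes the logarithm.

**Lemma C.1.** *Let $f_1,\dots,f_t$ be affine functions with gradients $\psi_i$ of norm at most 2. Let $\theta^\circ,\theta_1,\dots,\theta_t$ have norm at most $B$. Suppose that, for all $i$,*
$$|f_i(\theta^\circ)|\le\xi,\qquad f_i(\theta_i)<-\alpha,\qquad|f_l(\theta_i)|\le\xi\ \text{ for }l<i.$$
*Then $t\le T$.*

*Proof.* If not, we may discard the later terms and assume $t=T+1\le3d$. Let
$$\Gamma_i=(\xi/B)^2I+\sum_{l<i}\psi_l\psi_l^T,\qquad\Delta_i=\theta^\circ-\theta_i,\qquad\lambda=\Lambda^{1/\eta}>1.$$
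The hypotheses give $\Delta_i^T\Gamma_i\Delta_i\le4\xi^2i\le12d\xi^2$ and $\psi_i^T\Delta_i\ge\alpha-\xi\ge\alpha/2$. By Cauchy–Schwarz,
$$\frac{\det\Gamma_{i+1}}{\det\Gamma_i}=1+\psi_i^T\Gamma_i^{-1}\psi_i\ge\frac{\alpha^2}{48d\xi^2}=\lambda.$$
Bounding the determinant by the trace,
$$\lambda^t\le\frac{\det\Gamma_{t+1}}{\det\Gamma_1}\le\Big(1+\frac{4tB^2}{d\xi^2}\Big)^d\le\Big(\frac{13B^2}{\xi^2}\Big)^d=(\Lambda\lambda)^d=\lambda^{(1+\eta)d}.$$
So $t\le(1+\eta)d$, which contradicts $t=T+1$. ∎

### C.3 Soundness

With probability at least $1-\delta$, both of the following hold.

- Every estimate formed during learning is accurate. There are at most $RLHA$ estimates, so this fails with probability at most $\delta/2$.
- No $\theta$ passes step 2 if an episode of $\pi_\theta$ has a violation with probability above $\rho$. This fails with probability at most $Re^{-\rho L}\le\delta/2$.

Assume both. We first show that some cell in the collection always contains $\theta^\circ$. This is true initially. Suppose a cell containing $\theta^\circ$ is removed after a violation at $s$. The expert's Bellman equation gives $D_{s,\pi^\circ(s)}(\theta^\circ)=0$. The list extended by $\hat D_{s,\pi^\circ(s)}$ therefore still contains $\theta^\circ$.

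Apply Lemma C.1 to this extended list, with $\theta_i$ the parameter chosen in its ancestor of depth $i-1$. The lemma shows that its depth is at most $T$. So step 3 adds it to the collection, whether or not the expert is queried.

It follows that the learner never halts in step 1. It outputs some $\pi_\theta$ with $\phi(\bar s)^T\theta\ge\phi(\bar s)^T\theta^\circ=V^\circ(\bar s)$. Telescoping along an episode gives
$$V^{\pi_\theta}(\bar s)=\phi(\bar s)^T\theta+\mathbb E\sum_hD_{s_h,a_h}(\theta).$$
With probability at least $1-\rho-HA\zeta\ge1-2\rho$, the episode has no violation and only accurate estimates. Each term of the sum is then at least $-\alpha-\xi\ge-2\alpha$. In all cases each term is at least $-1-2B\ge-3B$. Therefore
$$V^{\pi_\theta}(\bar s)\ge V^\circ(\bar s)-2H\alpha-6HB\rho=V^\circ(\bar s)-\varepsilon.\qquad∎$$

## D Proof of Theorem 4.7

### D.1 Tilting the Cube

For $z\in\{-1,1\}^d$, write $Z=\mathrm{diag}(z)$.

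**Lemma D.1.** *There is an absolute constant $c>0$ such that the following holds for all large $d$, with $k=\lfloor cd\rfloor$ and $\mu=c/\sqrt{d\log d}$. There is a $d\times d$ matrix $K$, with rows $K_j^T$, such that:*

*(a) $\|K\|\le1/10$.*

*(b) For every $x\in\mathbb R^d$, at least $k$ indices $j$ satisfy $|x_j|-K_j^Tx\ge\mu\|x\|/4$.*

*(c) At least three quarters of all $z\in\{-1,1\}^d$ satisfy $\|(I+ZK)^{-1}z-z\|_\infty\le1$.*

*Proof.* Let $K=\mu G$, where $G$ has independent standard Gaussian entries and rows $G_j^T$. We use two standard facts:

- $\mathbb P(\|G\|>3\sqrt d)\le e^{-d/2}$ (Davidson and Szarek, 2001).
- If $\omega$ is uniform on the unit sphere of $\mathbb R^{d'}$ and $\|e\|\le1$, then $\mathbb P(|e^T\omega|>t)\le2e^{-d't^2/2}$ (Ball, 1997).

We show that each of the three properties holds with probability tending to one. On the event $\|G\|\le3\sqrt d$ we have $\|K\|\le\kappa$, where $\kappa=3c/\sqrt{\log d}$. This gives (a) for large $d$.

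**Property (b).** We treat nearly sparse vectors separately from the rest, as in Rudelson and Vershynin (2008). The unit vectors with at most $2k$ non-zero coordinates have a $(1/200)$-net $\mathcal N$, consisting of unit vectors, of size at most $\binom d{2k}401^{2k}$. Fix $c\le1/18$ small enough that this is at most $e^{d/400}$.

For a unit vector $y$, we have $\mathbb P(G_j^Ty\le-1/2)>0.3$. By Hoeffding's inequality, the probability that fewer than $d/4$ indices satisfy $G_j^Ty\le-1/2$ is at most $e^{-d/200}$. So with probability tending to one, $\|G\|\le3\sqrt d$ and every $y\in\mathcal N$ has at least $d/4$ such indices. Assume this event.

By homogeneity it is enough to consider a unit vector $x$. Let $S=\{j:|x_j|\ge1/(400\sqrt d)\}$.

*Case 1: $|S|\le2k$.* The restriction of $x$ to $S$ is within $1/400$ of $x$, and its normalization is within $1/200$ of $x$. Hence $\|x-y\|\le1/100$ for some $y\in\mathcal N$. Then $\|G(x-y)\|^2\le9d/10^4$, so at most $d/8$ indices have $|G_j^T(x-y)|>1/4$. This leaves at least $d/8\ge k$ indices with $G_j^Tx\le-1/4$. They satisfy (b).

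*Case 2: $|S|>2k$.* Since $\|Kx\|\le\kappa$, at most $800^2\kappa^2d$ indices have $|K_j^Tx|>1/(800\sqrt d)$. This number is at most $k$ for large $d$, because $\kappa\to0$. At least $k$ indices of $S$ therefore satisfy $|x_j|-K_j^Tx\ge1/(800\sqrt d)$, which is at least $\mu/4$ for large $d$.

**Property (c).** Fix $z$. Let $y=(I+\mu ZG)^{-1}z-z$ if $\|G\|\le3\sqrt d$, and $y=0$ otherwise. Then $\|y\|\le\kappa\sqrt d/(1-\kappa)\le2\kappa\sqrt d$.

The matrix $ZG$ is standard Gaussian, so its law is invariant under orthogonal conjugation. It follows that the law of $y$ is invariant under orthogonal maps that fix $z$. We may thus write $y=\sigma z+\sigma'\omega$, where $|\sigma|\le2\kappa$, $0\le\sigma'\le2\kappa\sqrt d$, and $\omega$ is uniform on the unit sphere of $z^\perp$.

By the second fact and a union bound, $\|\omega\|_\infty\le2\sqrt{(\log d)/d}$ except with probability $2d^{-1+2/d}$. In that case
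$$\|y\|_\infty\le2\kappa+4\kappa\sqrt{\log d}\le18c\le1.$$
The expected fraction of $z$ that violate the inequality in (c) therefore tends to zero. Markov's inequality completes the proof. ∎

### D.2 The Projection System

Fix $K$, $k$ and $\mu$ from Lemma D.1, and call $z$ *good* if it satisfies the inequality in (c). Set $m=d$, $\Sigma=\{-1,1\}$ and
$$\beta=\frac{0.9}{\sqrt d},\qquad v_{j,b}=b\,e_j+K_j,\qquad w_z=\beta\,(I+ZK)^{-1}z.$$
By (a), we have $0.9\le\|v_{j,b}\|\le1.1$ and
$$\|w_z-\beta z\|\le\beta\sqrt d\cdot\frac{0.1}{0.9}=0.1.\tag{6}$$
In particular, $w_z\in\mathcal B$.

Multiplying $(I+ZK)w_z=\beta z$ by $Z$ gives $v_{j,z_j}^Tw_z=\beta$ for all $j$. This is (P1). If $z$ is good, then $z_j(w_z)_j\ge0$, and so
$$v_{j,-z_j}^Tw_z=\beta-2z_j(w_z)_j\le\beta.\tag{7}$$

Fix one good $z^0$. Let $\bar x=-z^0/\sqrt d$, and let $\mathcal Z$ be the set of good $z$ with $z^Tz^0\le0$. Then $|\mathcal Z|\ge2^d/4$.

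Give each $x$ a menu of type 2. The set $J$ consists of the first $k$ indices provided by (b), and $u_j$ is the sign of $x_j$, with $u_j=1$ if $x_j=0$. Every claim $(j,-u_j)$ on this menu satisfies
$$v_{j,-u_j}^Tx=-|x_j|+K_j^Tx\le-\mu\|x\|/4.\tag{8}$$
Since $\|v_{j,b}\|\le1.1$, condition (P2) holds with $\gamma^2=1-\mu^2/20$. We can satisfy (1) with $H=O(k/\mu^2)=O(d^2\log d)$. There are $k+1\le d$ actions.

### D.3 Optimality of the Expert

Let $z$ be good. Combining (2), (P1), (7) and (8), every claim on the menu of $x$ satisfies
$$r+x'^Tw_z\le x^Tw_z.\tag{9}$$
On instance $z$, stopping has mean reward $x^Tw_z$ or $-1$, and both are at most $x^Tw_z$. Backward induction gives $V^\star(x,h)\le x^Tw_z$. By Lemma A.2 the expert attains this value, so Assumption 4.2 holds with $B=1$.

### D.4 Completing the Proof

We verify (P3). Summing (9) along a trajectory shows that every return is at most $V^\circ(\bar s)$. By (6) and the choice of $\bar x$,
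$$V^\circ(\bar s)=\bar x^Tw_z\ge-0.1\quad\text{for }z\in\mathcal Z,\qquad\qquad\bar x^Tw_{z^0}\le-0.8.$$

Consider a trajectory with no exposed state. By (8), the rewards of its claims are non-positive. If it stops before stage $H$, its return is therefore at most $-1$.

Otherwise it stops at a state $(x_H,H)$, and $\|x_H\|\le0.1$ by (1). The rewards of claims do not depend on $z$, so we may bound them using (9) with $z^0$. They sum to at most $(\bar x-x_H)^Tw_{z^0}\le-0.7$, and the final reward has mean at most $0.1$.

In both cases the return is at most $-0.6\le V^\circ(\bar s)-1/2$. This proves (P3).

If $E\le k/4$, Hoeffding's inequality gives $p\le\mathbb P(\mathrm{Bin}(k,1/2)\ge3k/4)\le e^{-k/8}$. Lemma A.3 then gives $n\ge e^{k/8}/64$. Since $k=\lfloor cd\rfloor$, the theorem follows for large $d$ with $c_0=c/10$. ∎
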